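# On the Composition of Monotonic Compilers between Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lange and Zeugmann showed that strong-monotonic learnability passes from one class preserving hypothesis space to another precisely when a strong-monotonic limiting recursive compiler translates the first into the second. We ask whether two such compilers can always be merged into one.

They cannot. The least number of passes needed to translate one space into another obeys the triangle inequality and no other law: every countable quasi-metric with values in $\mathbb{N}\cup\{\infty\}$ occurs among the hypothesis spaces for the finite languages. On the other hand, composition is governed by learnability. For a class learnable with $n$ mind changes, any number of passes can be reduced to $n$, and this is optimal. Moreover, a space for the finite languages admits a strong-monotonic learner *if and only if* compilers compose among its extensions. After padding, the same criterion applies to every class preservingly strong-monotonic learnable family.

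Finally, we show that the compiler characterization fails for class comprising spaces and for both weak-monotonic learning types. We also prove that a class comprising space for strong-monotonic learning can always be chosen to be strong-monotonically learnable itself, which solves a problem left open by Lange and Zeugmann.

## 1. Introduction

In Gold's (1967) model of language learning, a machine reads positive examples of an unknown language and has to converge to a description of it. The descriptions are taken from a *hypothesis space*. For the indexed families of Angluin (1980), learnability in the limit does not depend on the choice of this space. It does depend on it if the machine has to work *strong-monotonically*, i.e., if each conjectured language must contain the preceding one (cf. Jantke, 1991; Lange and Zeugmann, 1993; and the survey by Zeugmann and Lange, 1995).

Lange and Zeugmann (1993) explained this dependence by means of compilers. A *strong-monotonic limiting recursive compiler* from $\mathcal{G}$ into $\mathcal{H}$ receives a $\mathcal{G}$-description and converges to an equivalent $\mathcal{H}$-description through an ascending chain of languages. We write $\mathcal{G}\to\mathcal{H}$ if one exists. Their Theorem 10 says that if a class is strong-monotonically learnable with respect to a class preserving space $\mathcal{G}$, then it is so learnable with respect to another one, $\mathcal{H}$, exactly when $\mathcal{G}\to\mathcal{H}$.

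The proof has to merge two limiting processes, a learner and a compiler. It does so with finite tell-tale sets supplied by the learner. If the first process is itself a compiler, no tell-tales are available. This raises the question studied here.

> Do $\mathcal{G}\to\mathcal{I}$ and $\mathcal{I}\to\mathcal{H}$ imply $\mathcal{G}\to\mathcal{H}$? If not, how many passes may a translation need, and what does their number say about learning?

We know of no earlier treatment of this question. Translations in the limit go back to Gold (1967). Jain and Stephan (2010) used them to describe numberings that are optimal for learning, and Ambos-Spies, Badaev and Goncharov (2011) compared learnability with the equivalence of numberings under them. These translations are unconstrained and therefore compose. Jain, Stephan and Ye (2008) studied learners that have to cope with every admissible space.

Our answer has three parts. First, the number of passes is subject to the triangle inequality and to nothing else (cf. Theorem 1). In particular, every reflexive relation on a countable set occurs as a restriction of $\to$. Second, the number of passes, when finite, is at most the number of mind changes needed to learn the class in the limit, and this bound is attained (cf. Theorem 3). Third, the use of a learner in the proof of Lange and Zeugmann cannot be avoided. For classes such as the finite languages, transitivity of $\to$ on the extensions of a space is *equivalent* to learnability with respect to that space (cf. Theorem 4). This gives a new characterization of exact strong-monotonic learning (cf. Corollary 5).

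We then examine how far the compiler method reaches. The failure of composition implies that compilers need not preserve learnability with respect to class comprising spaces (cf. Theorem 6). They do preserve it if the comprising space is itself learnable. Lange and Zeugmann (1993, Section 6) asked whether such a space can always be found. We have not seen a solution in the literature, and we give an affirmative one (cf. Theorem 7). For weak-monotonic and dual weak-monotonic learning, no requirement on the individual runs of a compiler yields an analogue of their theorem (cf. Theorem 8).

Section 2 fixes the notation. Section 3 contains the separations, and Section 4 relates composition to learnability. Class comprising and weak-monotonic learning are treated in Section 5. Section 6 lists some open problems.

## 2. Preliminaries

Let $\mathbb{N}=\{0,1,2,\dots\}$, let $\langle\cdot,\cdot\rangle$ be a recursive pairing bijection, and let $\varphi_0,\varphi_1,\dots$ be an acceptable numbering of the partial recursive functions. Strings and other finite objects are identified with numbers. A *text* for a language $L$ is an infinite sequence with range $L$. The set of entries of a finite sequence $\sigma$ is written $\sigma^+$.

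A *space* $\mathcal{G}=(G_j)_{j\in J}$ consists of a non-empty r.e. set $J$ of *names* and non-empty languages $G_j$ whose membership problem is decidable uniformly in $j\in J$. Its *range* is $\{G_j\mid j\in J\}$. An *indexed family* is a space with $J=\mathbb{N}$. Allowing r.e. sets of names is only a convenience, since an enumeration of $J$ turns any space into an indexed family, with recursive translations in both directions.

An *inductive inference machine* (IIM) $M$ reads growing initial segments of a text and outputs names. It may delay its first output. Afterwards we assume that it outputs a name at each step.

**Definition 1.** (Gold, 1967; Jantke, 1991; Kapur, 1992) *$M$ learns a family $\mathcal{L}$ with respect to $\mathcal{G}$ if, on each text for each $L\in range(\mathcal{L})$, its outputs converge to some $j$ with $G_j=L$. It does so*

(A) *strong-monotonically if $G_i\subseteq G_j$,*

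(B) *weak-monotonically if $\sigma^+\subseteq G_i$ implies $G_i\subseteq G_j$,*

(C) *dual weak-monotonically if $\sigma^+\subseteq G_i$ implies $G_j\subseteq G_i$,*

*whenever $i$ and $j$ are consecutive outputs on such a text and $j=M(\sigma)$. It makes at most $n$ mind changes if its output changes at most $n$ times on each such text.*

We write $\mathcal{L}\in ESMON$ if $\mathcal{L}$ is strong-monotonically learnable with respect to $\mathcal{L}$ itself (*exact* learning). We write $\mathcal{L}\in SMON$ if some space with the same range can be used (*class preserving* learning), and $\mathcal{L}\in CSMON$ if some space with a possibly larger range can be used (*class comprising* learning). The exact types belonging to (B) and (C) are $EWMON$ and $EWMON^d$. An IIM is *conservative* if it gives up a hypothesis only when the data are not contained in it. A conservative IIM satisfies both (B) and (C).

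**Definition 2.** *Let $\mathcal{G}$ and $\mathcal{H}$ have the same range. A compiler from $\mathcal{G}$ into $\mathcal{H}$ is a partial recursive function $f$ such that, for each name $j$ of $\mathcal{G}$, the values $f(j,0),f(j,1),\dots$ are names of $\mathcal{H}$ and converge to some $h$ with $H_h=G_j$. It is*

(1) *recursive if $f(j,x)$ does not depend on $x$,*

(2) *strong-monotonic if $H_{f(j,x)}\subseteq H_{f(j,x+1)}$ for all $j,x$,*

(3) *sound if $H_{f(j,x)}\subseteq G_j$ for all $j,x$.*

Notion (2) is that of Lange and Zeugmann (1993). Clearly (1) implies (2), and (2) implies (3). Sound compilers compose: if $f$ and $g$ are sound compilers, so is $(j,x)\mapsto g(f(j,x),x)$.

**Definition 3.** *Put $dist(\mathcal{G},\mathcal{H})=0$ if there is a recursive compiler from $\mathcal{G}$ into $\mathcal{H}$. In this case $\mathcal{H}$ is called an extension of $\mathcal{G}$. Otherwise, $dist(\mathcal{G},\mathcal{H})$ is the least $n\ge1$ for which there are spaces*
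$$\mathcal{G}=\mathcal{I}^0\to\mathcal{I}^1\to\dots\to\mathcal{I}^n=\mathcal{H},$$
*and it is $\infty$ if there is no such $n$. Each arrow is called a pass.*

A *quasi-metric* on a set $X$ is a map $d:X\times X\to\mathbb{N}\cup\{\infty\}$ with $d(v,v)=0$ and $d(u,w)\le d(u,v)+d(v,w)$. A recursive compiler can be absorbed into an adjacent pass. Hence $dist$ is a quasi-metric on the spaces with any given range.

We shall use the tell-tale characterization of Lange and Zeugmann (1992) in the following form. A *certificate* for a class $\mathcal{C}$ in a space $\mathcal{G}$ is a pair $(T,j)$ such that $T$ is a non-empty finite subset of $G_j$ and
$$T\subseteq L \text{ implies } G_j\subseteq L,\quad\text{for all } L\in\mathcal{C}.$$
A set of certificates is *complete* if each $L\in\mathcal{C}$ equals $G_j$ for one of its members $(T,j)$.

**Lemma 1.** *If $\mathcal{L}$ is strong-monotonically learnable with respect to $\mathcal{G}$, then there is a complete r.e. set of certificates for $range(\mathcal{L})$ in $\mathcal{G}$. The converse holds if $range(\mathcal{G})=range(\mathcal{L})$.*

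*Proof.* Given a learner $M$, enumerate $(\sigma^+,M(\sigma))$ for all non-empty $\sigma$ such that $\sigma^+$ is contained in a member of $\mathcal{L}$ and in $G_{M(\sigma)}$. If $\sigma^+\subseteq L\in range(\mathcal{L})$, then $\sigma$ begins a text for $L$, so $G_{M(\sigma)}\subseteq L$. Completeness holds because $M$ converges correctly.

Conversely, let $(T_i,j_i)_{i\in\mathbb{N}}$ enumerate a complete set of certificates. The learner keeps its hypothesis as long as it contains the data. If it has no such hypothesis on input $\sigma$, it adopts $j_i$ for the least $i\le|\sigma|$ with $T_i\subseteq\sigma^+\subseteq G_{j_i}$, provided there is one. A new hypothesis belongs to the class and contains the finite set of the previous certificate. Hence it contains the previous hypothesis. Likewise, every hypothesis is contained in the target.

Let $G_{j_k}$ be the target. Once $|\sigma|\ge k$ and $T_k\subseteq\sigma^+$, the search always succeeds with some $i\le k$. An abandoned hypothesis never returns. So the learner converges to a hypothesis that contains the target, and this hypothesis is correct.

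q.e.d.

The next proposition is Theorem 10 of Lange and Zeugmann (1993), together with the observation that soundness suffices in one direction.

**Proposition 1.** *Let $\mathcal{G}$ and $\mathcal{H}$ have the same range.*

(1) *If $\mathcal{H}\in ESMON$, then $\mathcal{G}\to\mathcal{H}$.*

(2) *If $\mathcal{G}\in ESMON$ and there is a sound compiler $f$ from $\mathcal{G}$ into $\mathcal{H}$, then $\mathcal{H}\in ESMON$.*

*Proof.* For (1), run the learner on a text for $G_j$ computed from $j$, and list its outputs. For (2), take a complete r.e. set of certificates in $\mathcal{G}$. For each member $(T,j)$, search for $h=f(j,x)$ with $T\subseteq H_h$. The search succeeds, and $G_j\subseteq H_h\subseteq G_j$. The pairs $(T,h)$ form a complete r.e. set of certificates in $\mathcal{H}$.

q.e.d.

## 3. Separations

The main result of this section applies, for example, to the non-empty finite, regular or context-free languages.

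**Theorem 1.** *Let $\mathcal{C}$ be the range of an indexed family that contains all non-empty finite languages. Let $d$ be any quasi-metric on a countable set $X$. Then there are spaces $\mathcal{G}^v$, $v\in X$, with range $\mathcal{C}$ such that for all $v,w\in X$:*

(1) *there is a sound compiler from $\mathcal{G}^v$ into $\mathcal{G}^w$,*

(2) *$dist(\mathcal{G}^v,\mathcal{G}^w)=d(v,w)$.*

We derive this from a construction in which all distances can be calculated. For $y,z\in\mathbb{N}\cup\{\infty\}$, let $y\ominus z$ be $y-z$ if $y>z$, and $0$ otherwise.

**Theorem 2.** *Let $1\le b\le\infty$. Let $\mathcal{C}$ be the range of an indexed family $(L_i)_{i\in\mathbb{N}}$ that contains all non-empty finite languages with at most $b+1$ elements. To each recursive $p:\mathbb{N}\to\mathbb{N}\cup\{\infty\}$ one can assign a space $\mathcal{H}^p$ with range $\mathcal{C}$ such that for all $p,q$:*

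(1) *there is a sound compiler from $\mathcal{H}^p$ into $\mathcal{H}^q$,*

(2) *if $q(z)\le b$ for all $z$, then $dist(\mathcal{H}^p,\mathcal{H}^q)=\sup_z\,(q(z)\ominus p(z))$.*

The lower bound rests on one observation. A set containing both $U\setminus\{x\}$ and $U\setminus\{y\}$, where $x\ne y$, contains $U$. We make a chain of compilers produce one such subset after another. Each new subset forces a name for $U$ to appear one pass further down the chain, until no pass is left.

*Proof.* A *task* is a number $e$ coding a quadruple $(z,a,n,c)$ with $a+n+1\le b$. If $n\ge1$, we read $c$ as a list of programs for binary partial recursive functions $f_1,\dots,f_n$. If $n=0$, we read it as a program for a unary function $g$.

Each task $e$ has a procedure $P_e$, described below. It runs in steps $1,2,\dots$ and may *fire* at most once per step. Its total number $N_e$ of firings is at most $a+n+1$. We number the firings from $0$. If firing $m$ occurs at step $s$, we put $x_{e,m}=\langle e,s\rangle$. Define
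$$U_e=\{\langle e,0\rangle\}\cup\{x_{e,m}\mid m<N_e\},\qquad
V_{e,m}=\begin{cases}U_e\setminus\{x_{e,m}\},& m<N_e,\\ U_e,& m=N_e.\end{cases}$$
All these sets belong to $\mathcal{C}$. Whether they contain $\langle e,s\rangle$ is decided by running $P_e$ for $s$ steps.

The space $\mathcal{H}^p$ has three kinds of names, whose codes do not depend on $p$:

- $v(e,m)$ denotes $V_{e,m}$, for every task $e$ and every $m\le N_e$;
- $u(e)$ denotes $U_e$, for every task $e=(z,a,n,c)$ with $N_e\ge p(z)$;
- $l(i)$ denotes $L_i$, for every $i$ such that $L_i$ differs from all $U_e$.

These names form an r.e. set. For the third kind, find some $\langle e,s\rangle\in L_i$, and accept $i$ if $e$ is not a task or a difference between $L_i$ and $U_e$ is found. The range of $\mathcal{H}^p$ is $\mathcal{C}$. Moreover:

$(\ast)$ If $e=(z,a,n,c)$ and $N_e<p(z)$, then $v(e,N_e)$ is the only name of $U_e$ in $\mathcal{H}^p$.

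Let $e=(z,a,n,c)$. For $k<n$, a *trail from $w$ at level $k$* consists of numbers $w=y_k,y_{k+1},\dots,y_n$ and times $t_k,\dots,t_{n-1}$ with $y_{i+1}=f_{i+1}(y_i,t_i)$. It *starts at time* $t_k$ and *ends in* $y_n$. Trails can be searched for effectively.

**Procedure $P_e$:** "Fire $a$ times. If $n=0$, wait until $g(u(e))=v(e,a)$ is verified, fire, and stop. If $n\ge1$, put $w_0=u(e)$ and execute Rounds $0,\dots,n$.

*Round 0.* Search for a trail $\pi_0$ from $w_0$ at level $0$ that ends in $v(e,a)$. When it is found, fire.

*Round $k\ge1$.* Search for a trail from $w_{k-1}$ at level $k-1$ that starts no earlier than $\pi_{k-1}$ and ends in $v(e,a+k)$. When it is found, let $w_k$ be its entry at level $k$, let $\pi_k$ be its part from $w_k$ onwards, and fire."

For assertion (1), map $u(e)$ at time $t$ to $v(e,m)$, where $m$ is the number of firings of $P_e$ within $t$ steps. Map all other names to themselves. This is a sound compiler. Assertion (2) follows from the next two claims.

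*Claim A.* If $n\in\mathbb{N}$ and $q(z)\le p(z)+n$ for all $z$, then $dist(\mathcal{H}^p,\mathcal{H}^q)\le n$.

If $n=0$, every name of $\mathcal{H}^p$ is a name of $\mathcal{H}^q$. Let $n=1$. Only the names $u(e)$ need translating. Let $z$ be the first component of $e$, so that $p(z)\le N_e$. Output $v(e,p(z))$ until $P_e$ is seen to have fired $p(z)+1$ times. From then on output $u(e)$, which is now known to be a name of $\mathcal{H}^q$. This compiler is correct and strong-monotonic. For larger $n$, use
$$\mathcal{H}^p\to\mathcal{H}^{p+1}\to\dots\to\mathcal{H}^{p+n-1}\to\mathcal{H}^q.$$

*Claim B.* If $a=p(z)$ and $n$ are finite and $a+n+1\le q(z)\le b$, then $dist(\mathcal{H}^p,\mathcal{H}^q)>n$.

Suppose not. Let $c$ code a recursive compiler $g$ if $n=0$. Otherwise let it code strong-monotonic compilers $f_1,\dots,f_n$ for a chain $\mathcal{H}^p=\mathcal{I}^0\to\dots\to\mathcal{I}^n=\mathcal{H}^q$. Consider the task $e=(z,a,n,c)$. Since $N_e\ge a$, the name $u(e)$ belongs to $\mathcal{H}^p$.

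Let $n=0$. If $P_e$ waited forever, then $N_e=a<q(z)$, and $(\ast)$ would give $g(u(e))=v(e,a)$. So the wait ends and $P_e$ fires. But then $g(u(e))$ denotes $V_{e,a}\ne U_e$, a contradiction.

Let $n\ge1$. We use two facts. First, the languages named along a trail descend, since each $f_i$ is sound. Second, if $k<n$ and $I^k_w=U_e$, then there are trails from $w$ at level $k$ that start arbitrarily late and end in a name of $U_e$. They are obtained by following the limits of the compilers.

If $P_e$ stays in Round $k$ forever, then $N_e=a+k<q(z)$. By $(\ast)$, the only name of $U_e$ in $\mathcal{H}^q$ is then $v(e,a+k)$. By the second fact, therefore, a round terminates whenever the name from which it searches denotes $U_e$. In particular, Round 0 terminates.

We show by induction that Round $k$ terminates and $I^k_{w_k}=U_e$. This holds for $k=0$. Assume it for $k-1$. Then Round $k$ terminates, and the trail found in it gives
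$$V_{e,a+k}\subseteq I^k_{w_k}\subseteq I^{k-1}_{w_{k-1}}=U_e.$$
Let $y$ be the entry of $\pi_{k-1}$ at level $k$. Both $y$ and $w_k$ are outputs of $f_k$ on $w_{k-1}$, and $w_k$ is output no earlier than $y$. As $\pi_{k-1}$ ends in $v(e,a+k-1)$, we get
$$V_{e,a+k-1}\subseteq I^k_y\subseteq I^k_{w_k}.$$
Since $V_{e,a+k-1}\cup V_{e,a+k}=U_e$, it follows that $I^k_{w_k}=U_e$.

Thus $w_n=v(e,a+n)$ denotes $U_e$. But Round $n$ ends with firing number $a+n$, so $V_{e,a+n}\ne U_e$. This contradiction proves Claim B.

q.e.d.

The procedures never inspect the intermediate languages. Thus Claim B remains true even if the intermediate spaces are not required to be decidable.

*Proof of Theorem 1.* We first build a recursive quasi-metric $D$ on $\mathbb{N}$ into which every countable quasi-metric embeds. We use the one-point extensions familiar from the construction of Urysohn's space (cf. Katětov, 1988).

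A *request* consists of a finite set $Y\subseteq\mathbb{N}$ and values $\alpha(y),\beta(y)\in\mathbb{N}\cup\{\infty\}$ for $y\in Y$. These are the desired distances from $y$ to a new point and from the new point to $y$. List the requests so that each occurs infinitely often.

Suppose $D$ is defined below $t$, and consider request number $t$. It is *admissible* if all elements of $Y$ are below $t$ and the requested values extend the restriction of $D$ to $Y$ to a quasi-metric. If it is not admissible, replace it by the request with $Y=\emptyset$. Put $D(t,t)=0$ and, for $x<t$,
$$D(x,t)=\min_{y\in Y}\,(D(x,y)+\alpha(y)),\qquad D(t,x)=\min_{y\in Y}\,(\beta(y)+D(y,x)),$$
where $\min\emptyset=\infty$. By admissibility, these values agree with the request on $Y$. The triangle inequalities with $t$ as an end point are immediate. Those with $t$ in the middle follow from $D(y,y')\le\alpha(y)+\beta(y')$.

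Every one-point extension of every finite subspace is eventually realized. So $(X,d)$ embeds into $(\mathbb{N},D)$ point by point, and we may assume $(X,d)=(\mathbb{N},D)$.

As in Fréchet's embedding, put $p_v(z)=D(z,v)$. By the triangle inequality, $p_w(z)\ominus p_v(z)\le D(v,w)$, and equality holds at $z=v$. Now apply Theorem 2 with $b=\infty$ and set $\mathcal{G}^v=\mathcal{H}^{p_v}$.

q.e.d.

Hence $n+1$ passes achieve more than $n$ passes, and some sound compilers cannot be replaced by any finite number of passes. Furthermore, every reflexive relation on a countable set is a restriction of $\to$. To see this, give two distinct points distance $1$ if the first is related to the second, and distance $2$ otherwise.

## 4. Composition and Learnability

We now show that learnability limits these phenomena. The following lemma turns changes of a sound guess into passes.

**Lemma 2.** *Let $\mathcal{G}$ and $\mathcal{H}$ have the same range, let $n\in\mathbb{N}$, and let $h$ be partial recursive. Suppose that for each name $j$ of $\mathcal{G}$ there is an $m\le n$ such that*

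(1) *$h(j,i)$ is defined exactly for $i\le m$,*

(2) *$H_{h(j,i)}\subseteq G_j$ for all $i\le m$, and $H_{h(j,m)}=G_j$.*

*Then $dist(\mathcal{G},\mathcal{H})\le n$, and the intermediate spaces can be chosen as extensions of $\mathcal{H}$.*

*Proof.* For $k\le n$, obtain $\mathcal{I}^k$ from $\mathcal{H}$ by adding a new name $[j]$ for $G_j$ whenever $h(j,k)$ is defined. The map $j\mapsto[j]$ is a recursive compiler from $\mathcal{G}$ into $\mathcal{I}^0$. In the remaining compilers, the names of $\mathcal{H}$ are left fixed. The map $[j]\mapsto h(j,n)$ gives a recursive compiler from $\mathcal{I}^n$ into $\mathcal{H}$. For $k<n$, translate $[j]$ by outputting $h(j,k)$ until $h(j,k+1)$ is seen to be defined, and $[j]$ from then on. This shows $\mathcal{I}^k\to\mathcal{I}^{k+1}$.

q.e.d.

The learner in the next theorem need not be monotonic, and it may use any hypothesis space.

**Theorem 3.** *Let $\mathcal{G}$ and $\mathcal{H}$ have a common range $\mathcal{C}$ that is learnable with at most $n$ mind changes. Then the following are equivalent:*

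(1) *there is a sound compiler from $\mathcal{G}$ into $\mathcal{H}$,*

(2) *$dist(\mathcal{G},\mathcal{H})<\infty$,*

(3) *$dist(\mathcal{G},\mathcal{H})\le n$.*

*For every $n\ge1$, the value $n$ is attained on the class of non-empty languages with at most $n+1$ elements.*

*Proof.* Clearly (3) implies (2), and (2) implies (1) because sound compilers compose. Let $f$ be a sound compiler and $M$ the learner. We search for locking sequences (cf. Blum and Blum, 1975; Angluin, 1980).

Given $j$, find a sequence $\sigma_0$ over $G_j$ on which $M$ outputs a name. Given $\sigma_i$, search for an extension $\sigma_{i+1}$ over $G_j$ with $M(\sigma_{i+1})\ne M(\sigma_i)$. Each $\sigma_i$ begins a text for $G_j$. Hence there is a last sequence $\sigma_m$, and $m\le n$. For $i\le m$, let $h(j,i)$ be the first output of $f$ on $j$ whose language contains $\sigma_i^+$.

Put $L=H_{h(j,m)}$. Then $\sigma_m^+\subseteq L\subseteq G_j$ and $L\in\mathcal{C}$. The machine $M$ never changes its mind on extensions of $\sigma_m$ over $G_j$. These include a text for $L$ and a text for $G_j$. Hence $M(\sigma_m)$ describes both languages, and $L=G_j$. Lemma 2 yields (3).

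The non-empty languages with at most $n+1$ elements are learned with at most $n$ mind changes by conjecturing the data seen so far. Theorem 2, with $b=n$ and the constant functions $0$ and $n$, gives $dist(\mathcal{H}^0,\mathcal{H}^n)=n$.

q.e.d.

So strong-monotonic compilers compose on every class learnable with one mind change, but not on every class learnable with two.

Next we fix a single space $\mathcal{G}$. We say that *compilers compose over $\mathcal{G}$* if $\to$ is transitive on the extensions of $\mathcal{G}$. Call a class $\mathcal{C}$ *expandable* if there is an infinite recursive set $R$ such that $L\cap R$ is finite and $L\cup\{r\}\in\mathcal{C}$ for all $L\in\mathcal{C}$ and $r\in R$. The class of all non-empty finite languages is expandable, and every space for it belongs to $SMON$.

**Theorem 4.** *Let $\mathcal{G}\in SMON$ have an expandable range $\mathcal{C}$. Then $\mathcal{G}\in ESMON$ if and only if compilers compose over $\mathcal{G}$.*

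*Proof.* Necessity. If $\mathcal{G}\in ESMON$, then all its extensions are in $ESMON$ by Proposition 1(2). By Proposition 1(1), the relation $\to$ holds between any two of them.

Sufficiency. Let $\mathcal{G}\notin ESMON$. We construct extensions $\mathcal{A},\mathcal{I},\mathcal{B}$ of $\mathcal{G}$ with $\mathcal{A}\to\mathcal{I}\to\mathcal{B}$ but not $\mathcal{A}\to\mathcal{B}$. The difficulty is that a compiler into $\mathcal{B}$ may answer with names of $\mathcal{G}$, which we cannot alter. We arrange that a compiler which keeps doing so yields a learner for $\mathcal{G}$. The construction is a finite injury argument (cf. Soare, 1987).

Since $\mathcal{G}\in SMON$, some space with range $\mathcal{C}$ has a complete r.e. set of certificates. Two of these certificates name the same language iff each language contains the finite set of the other certificate. This is decidable, and $\mathcal{C}$ is infinite. Removing repetitions, we obtain a one-to-one indexed family $(S_j)_{j\in\mathbb{N}}$ with range $\mathcal{C}$ and a recursive sequence of finite sets $T_j$ such that each $(T_j,j)$ is a certificate. By Lemma 1 this family is in $ESMON$. Consequently:

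$(\dagger)$ There is no recursive sequence $(h_j)_{j\in\mathbb{N}}$ such that, for almost all $j$, $h_j$ is a name of $S_j$ in $\mathcal{G}$.

Indeed, after finitely many corrections such a sequence would be a recursive compiler into $\mathcal{G}$, contrary to Proposition 1(2).

We create new names in stages. They are grouped into *blocks*, each with one *source* and at most three *targets*. The space $\mathcal{B}$ consists of the names of $\mathcal{G}$ and all targets. The space $\mathcal{A}$ consists of the names of $\mathcal{B}$ and all sources.

A new name receives a language from $\mathcal{C}$ as its initial *value*. Later, strings may be added to the value, and the name denotes its final value. The value of a name $h$ of $\mathcal{G}$ is always $G_h$. Every string added at stage $s$ is *fresh*. This means that it belongs to $R$, exceeds $s$ and all strings added before, and lies outside the current values of all names created so far. Current values always belong to $\mathcal{C}$, so almost all elements of $R$ are fresh. Since no string $x$ is added after stage $x$, the final values are uniformly decidable.

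Strategy $e$ works against $\varphi_e$. Each stage belongs to one strategy, and each strategy receives infinitely many stages. At such a stage it carries out one instruction or advances its current search. A *run* of the strategy begins at (a) with $j=0$ and no records.

**Strategy $e$:**

(a) Create a block with a source $u$ and a target $v$, both with value $S_j$.

(b) Search for $x$ such that $h=\varphi_e(u,x)$ is a name of $\mathcal{G}$ or an existing target, and the current value of $h$ contains $T_j$. If $h=v$, go to (c). Otherwise record $h_j=h$. Add one fresh string to all names created so far by strategies $e'>e$, and make those strategies begin new runs. Increase $j$ and go to (a).

(c) Add a fresh string $r$ to $u$. Create a second target in the block, with the new value of $u$.

(d) Search for $x'>x$ such that $h'=\varphi_e(u,x')$ is a name of $\mathcal{G}$ or an existing target, and the current value of $h'$ contains $r$. Choose a fresh string $r'$ outside that value and add it to $u$ and $v$. Create a third target with the new value of $u$, and stop the run.

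In addition, at each of its stages $s$ the strategy first performs a *soundness test*. If some $h_i$ recorded in the current run has in its value a string below $s$ that is not in $S_i$, the run stops.

*Claim 1.* Each strategy has a last run and carries out only finitely many instructions.

Assume this for all strategies below $e$. Then $e$ has a last run. No other strategy changes the blocks created in that run. Suppose the run carries out infinitely many instructions. Then it records $h_j$ for every $j$ and always passes the soundness test. Hence the final value $B_{h_j}$ of $h_j$ satisfies
$$T_j\subseteq B_{h_j}\subseteq S_j.$$

The name $h_j$ is not a target of a strategy above $e$. Such a target would have received in (b) a fresh string, which lies outside the value $S_j$ of $u$. So $h_j$ is a name of $\mathcal{G}$ or a target of a strategy $e'\le e$. Such a target receives at most one string from $e'$ and finitely many from the strategies below $e'$. Thus $B_{h_j}\in\mathcal{C}$, and the certificate gives $B_{h_j}=S_j$. In particular, the $h_j$ are pairwise distinct.

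When $h_j$ is recorded, the targets of the last run have the permanent values $S_0,\dots,S_j$. Only the current $v$ has value $S_j$, and $h_j\ne v$. So $h_j$ is not a target of the last run. The strategies $e'\le e$ create only finitely many other targets. Hence almost all $h_j$ are names of $\mathcal{G}$. Given the stage at which the last run begins, the sequence $(h_j)$ is recursive. This contradicts $(\dagger)$ and proves the claim.

By Claim 1, every name receives only finitely many strings. So $\mathcal{A}$ and $\mathcal{B}$ have range $\mathcal{C}$ and are extensions of $\mathcal{G}$.

*Claim 2.* There is an extension $\mathcal{I}$ of $\mathcal{G}$ with $\mathcal{A}\to\mathcal{I}\to\mathcal{B}$.

Every instruction preserves two properties of each block: the value of each target is contained in that of the source, and the newest target has the same value as the source. For a source $u$, let $h(u,0),h(u,1),\dots$ be the targets of its block in order of creation. For a name $w$ of $\mathcal{B}$, define only $h(w,0)=w$. Now Lemma 2 applies with $n=2$.

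*Claim 3.* No $\varphi_e$ is a strong-monotonic compiler from $\mathcal{A}$ into $\mathcal{B}$.

Suppose $\varphi_e$ is one, and consider the last run of strategy $e$. A source for which $h_i$ has been recorded keeps the value $S_i$. Since $\varphi_e$ is sound, the soundness test never stops the run. No search in (b) or (d) lasts forever, because the limit of $\varphi_e$ on $u$ eventually qualifies. By Claim 1, the run therefore completes (d).

The string $r$ is not in the value of $v$, so $h'\ne v$. Thus $r'$ is not added to $h'$ in (d), and all strings added later are larger. Hence $r'\in B_v\setminus B_{h'}$. But $v=\varphi_e(u,x)$ and $h'=\varphi_e(u,x')$ with $x<x'$. This contradicts strong monotonicity.

q.e.d.

Some assumption on the range is needed. Lange and Zeugmann (1993, proof of Theorem 9) give a family in $SMON\setminus ESMON$ that is learnable with one mind change, and compilers compose over it by Theorem 3.

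However, every family can be made expandable. Write $X\oplus Y=\{2x\mid x\in X\}\cup\{2y+1\mid y\in Y\}$. Let $\mathcal{L}^{pad}$ be the space in which the name $(j,F)$, for $F$ a finite set, denotes $L_j\oplus F$.

**Corollary 5.** *Let $\mathcal{L}\in SMON$. Then $\mathcal{L}\in ESMON$ if and only if compilers compose over $\mathcal{L}^{pad}$.*

*Proof.* For any space $\mathcal{G}$, a certificate $(T,j)$ in $\mathcal{G}$ yields the certificates $(T\oplus F,(j,F))$ in $\mathcal{G}^{pad}$. Conversely, a certificate in $\mathcal{G}^{pad}$ for a language $L\oplus\emptyset$ has the form $(T\oplus\emptyset,(j,\emptyset))$ and yields the certificate $(T,j)$ in $\mathcal{G}$. By Lemma 1, $\mathcal{G}\in ESMON$ iff $\mathcal{G}^{pad}\in ESMON$.

It follows that $\mathcal{L}^{pad}\in SMON$, and that $\mathcal{L}^{pad}\in ESMON$ iff $\mathcal{L}\in ESMON$. The range of $\mathcal{L}^{pad}$ is expandable, with $R$ the set of odd numbers. So Theorem 4 applies.

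q.e.d.

## 5. Class Comprising and Weak-Monotonic Learning

In Proposition 1 the learner succeeds on the whole range of its hypothesis space. If it only has to learn a subfamily, then a compiler may destroy learnability.

**Theorem 6.** *There are a family $\mathcal{L}$ of pairwise disjoint languages with at most three elements and spaces $\mathcal{G},\mathcal{H}$ with $\mathcal{G}\to\mathcal{H}$ and $\mathcal{H}\to\mathcal{G}$ such that $\mathcal{L}$ is strong-monotonically learnable with respect to $\mathcal{G}$, but not with respect to $\mathcal{H}$.*

*Proof.* Apply the construction of Theorem 2 with $b=2$ and constant functions. Let $\mathcal{L}$ be the family of all $U_e$, and let $\mathcal{G}=\mathcal{H}^1$ and $\mathcal{H}=\mathcal{H}^2$. Both compilers exist by Theorem 2.

A learner with respect to $\mathcal{H}^1$ reads $e$ off the first example. It outputs $v(e,0)$ until it sees $P_e$ fire, and $u(e)$ afterwards.

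Suppose $M$ learns $\mathcal{L}$ strong-monotonically with respect to $\mathcal{H}^2$. Translate $u(e)$ by running $M$ on a text for $U_e$, and leave all other names fixed. This shows $\mathcal{H}^0\to\mathcal{H}^2$, whereas $dist(\mathcal{H}^0,\mathcal{H}^2)=2$.

q.e.d.

By Proposition 1(2), this cannot happen if $\mathcal{G}$ itself belongs to $ESMON$. We now show that such a comprising space always exists. Lange and Zeugmann (1993, Corollary 14) proved the corresponding statement for weak-monotonic learning and left the strong-monotonic case open.

**Theorem 7.** *For every indexed family $\mathcal{L}\in CSMON$ there is a space $\mathcal{H}\in ESMON$ with $range(\mathcal{L})\subseteq range(\mathcal{H})$. Moreover, each language of $\mathcal{H}$ is obtained from members of $\mathcal{L}$ and finite sets by finitely many unions and intersections.*

*Proof.* Let $\mathcal{L}=(L_l)_{l\in\mathbb{N}}$ be strong-monotonically learnable with respect to $\mathcal{G}$. Take a complete r.e. set of certificates for $range(\mathcal{L})$ in $\mathcal{G}$. For each member $(T,j)$ and each $l$ with $T\subseteq L_l$, form the pair $(T,A)$, where
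$$A=T\cup\{x\in L_l\mid L_l\cap\{0,\dots,x\}\subseteq G_j\}.$$
Then $T\subseteq A\subseteq G_j$. If $L_l\subseteq G_j$, then $A=L_l$. Otherwise $A$ is finite. Enumerate these pairs as $(T_i,A_i)_{i\in\mathbb{N}}$. The $A_i$ are uniformly decidable, and every member of $\mathcal{L}$ occurs among them.

Say that a set $X$ *obeys rule $i$* if $T_i\subseteq X$ implies $A_i\subseteq X$. The members of $\mathcal{L}$ obey all rules. Closing a set under all rules need not give a decidable set, so we use only finitely many at a time.

Let $B_i$ be the least superset of $T_i$ that obeys rules $0,\dots,i$. It is reached by at most $i+1$ applications of rules, and each application is triggered by a decidable test. Thus $B_i$ is the union of an effectively determined selection from $A_0,\dots,A_i$, and the $B_i$ are uniformly decidable. Their minimality gives:

(1) If $A_i\in range(\mathcal{L})$, then $B_i=A_i$.

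(2) If $k\ge i$ and $T_i\subseteq B_k$, then $B_i\subseteq B_k$.

The names of $\mathcal{H}$ are the pairs $(i,F)$ with $F$ finite and $T_i\subseteq F\subseteq B_i$. Put
$$H_{(i,F)}=\bigcap\{B_k\mid k\in\mathbb{N},\ F\subseteq B_k\}.$$

*Claim 1.* $\mathcal{H}$ is a space, and its languages have the stated form.

The set $B_i$ takes part in the intersection. By (2), every participating $B_k$ with $k>i$ contains $B_i$. So the intersection may be restricted to $k\le i$, and the remaining participants can be determined effectively.

*Claim 2.* $range(\mathcal{L})\subseteq range(\mathcal{H})$.

Let $L\in range(\mathcal{L})$. By (1), $L=B_i$ for some $i$. Let $F$ consist of $T_i$ and one element of $L\setminus B_k$ for each $k\le i$ with $L\not\subseteq B_k$. Then every participating $B_k$ contains $L$, and so $H_{(i,F)}=L$.

*Claim 3.* $\mathcal{H}\in ESMON$.

Suppose $F\subseteq H_{(i',F')}$. Then each $B_k$ containing $F'$ also contains $F$, whence $H_{(i,F)}\subseteq H_{(i',F')}$. So $(F,(i,F))$ is a certificate for $range(\mathcal{H})$ in $\mathcal{H}$, for every name $(i,F)$. The claim follows from Lemma 1.

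q.e.d.

Thus $CSMON$ consists exactly of the indexed families whose range is contained in that of an $ESMON$ family. If the given languages are regular, the added ones can be chosen regular too.

Finally, we ask whether some other requirement on compilers could play the role of strong monotonicity for the weak-monotonic types. The *trace* of a compiler $f$ from $\mathcal{G}$ into $\mathcal{H}$ on a name $j$ consists of the language $G_j$, the sequence of languages $(H_{f(j,x)})_{x\in\mathbb{N}}$, and the set of all $x$ with $f(j,x)\ne f(j,x+1)$. A *local requirement* is an arbitrary set of traces, and $f$ *meets* it if all traces of $f$ belong to it. The three properties in Definition 2 are local requirements, and so are bounds on the number of changes.

**Theorem 8.** *Let $\Lambda$ be $EWMON$ or $EWMON^d$. There is no local requirement such that, for all $\mathcal{G}\in\Lambda$ and all $\mathcal{H}$ with the same range, $\mathcal{H}\in\Lambda$ if and only if some compiler from $\mathcal{G}$ into $\mathcal{H}$ meets the requirement.*

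*Proof.* For spaces with disjoint sets of names, let $\mathcal{G}+\mathcal{Z}$ denote their union. We construct $\mathcal{G}$ and $\mathcal{H}$ with the same range, and a space $\mathcal{Z}$, such that:

(1) each of $\mathcal{G}$, $\mathcal{H}$, $\mathcal{Z}$ and $\mathcal{G}+\mathcal{Z}$ is conservatively learnable with respect to itself;

(2) $\mathcal{H}+\mathcal{Z}$ is neither in $EWMON$ nor in $EWMON^d$.

This suffices. A requirement as in the theorem would, by (1), be met by a compiler from $\mathcal{G}$ into $\mathcal{H}$ and by one from $\mathcal{Z}$ into $\mathcal{Z}$. Together they form a compiler from $\mathcal{G}+\mathcal{Z}$ into $\mathcal{H}+\mathcal{Z}$ that meets it. Then $\mathcal{H}+\mathcal{Z}\in\Lambda$, contrary to (2).

Let $M_0,M_1,\dots$ list all machines. For each $k$ we use the strings $\alpha=\langle k,0\rangle$ and
$$\beta_s=\langle k,4s+1\rangle,\quad \gamma_s=\langle k,4s+2\rangle,\quad \delta_s=\langle k,4s+3\rangle,\quad \varepsilon_s=\langle k,4s+4\rangle.$$
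Run $M_k$ on $\alpha,\alpha,\dots$ until it outputs the name $(k,0)$ on a non-empty segment $\sigma$.

*Case 1.* This never happens. Then $G_{(k,0)}=H_{(k,0)}=\{\alpha\}$, and there are no further names for $k$.

*Case 2.* It happens at step $s$. Put $P=\{\alpha,\beta_s\}$ and $Q=\{\alpha,\gamma_s,\delta_s\}$, and let
$$G_{(k,0)}=H_{(k,1)}=P,\qquad G_{(k,1)}=H_{(k,0)}=Q.$$
Continue running $M_k$ on $\sigma,\gamma_s,\gamma_s,\dots$. If it outputs $(k,2)$ after $\sigma$, for the first time at step $t$, let $Z_{(k,2)}=\{\alpha,\gamma_s,\varepsilon_t\}$. Otherwise let $Z_{(k,2)}=\{\alpha,\gamma_s\}$.

Case 2 occurs for infinitely many $k$. Membership of a string with subscript $s$ is decided by $s$ steps of the simulation, so we have defined three spaces.

In each of $\mathcal{G}$, $\mathcal{H}$ and $\mathcal{Z}$, distinct languages are incomparable. Hence conjecturing the first name whose language contains the data is a successful conservative strategy. For $\mathcal{G}+\mathcal{Z}$, read $k$ off the data and conjecture the first of $(k,0)$, $(k,2)$, $(k,1)$ whose language contains the data. The last two names are needed only after the data have revealed that Case 2 holds. None of the three languages is contained in an earlier one of this list. So this conservative learner succeeds, and (1) is proved.

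Now let $M_k$ learn $\mathcal{H}+\mathcal{Z}$ with respect to $\mathcal{H}+\mathcal{Z}$. Case 1 is impossible, since $M_k$ would fail on $\{\alpha\}$. Likewise, $M_k$ must output $(k,2)$ on some $\tau=\sigma,\gamma_s,\dots,\gamma_s$, since it would otherwise fail on $\{\alpha,\gamma_s\}$. Therefore $Z_{(k,2)}=\{\alpha,\gamma_s,\varepsilon_t\}$, and $Q$ is incomparable with every other language of $\mathcal{H}+\mathcal{Z}$.

The sequence $\tau$ begins a text for $Q$. On $\sigma$ the machine conjectures $Q$, and on $\tau$ it conjectures a different language. So at some point it moves from $Q$ to an incomparable language while all data lie in $Q$. This violates both (B) and (C) of Definition 1, and (2) follows.

q.e.d.

## 6. Conclusions and Open Problems

Strong-monotonic compilation is not transitive, and the number of passes can follow any pattern that the triangle inequality allows. Learnability restores composition in two ways. A bound on mind changes bounds the number of passes. For expandable classes in $SMON$, composition over a space is equivalent to exact strong-monotonic learnability of that space.

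Several questions remain. First, we have no description of the classes on which $n$ passes always suffice; Theorem 3 gives a sufficient condition only. Second, the learner obtained in Theorem 7 may change its mind more often than the given one, and we do not know whether a bound on mind changes can be preserved. Third, by Theorem 8, a compiler characterization of weak-monotonic learning would have to refer to more than single traces, for instance to the other languages of the class. It would be interesting to find a natural condition of that kind.
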